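# Fixed-Length Strong Coordination of Continuous Sources with a Few Coin Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(\epsilon,n)$ strong coordination when the encoder's only randomness, for the whole block, is one uniform variable with $K$ values. The decoder may randomize freely. We consider a continuous real source and a smooth target channel, under regularity conditions that cover nondegenerate correlated Gaussian pairs. For fixed $K$, $\epsilon\le 1/(4K)$ and $n\ge\epsilon^{-7}$, we prove inner and outer bounds on the rate of the form $\frac12\log n+\theta\log(1/\epsilon)+O(1)$. For $K=1,2,3$ the bounds match, with $\theta=1$, $2/3$ and $6/11$. For every $K$, both coefficients lie between $(\ln K-14)/K$ and $(\ln K+1)/K$. Memoryless decoders cannot go below $\theta=1/2$, so they miss the best coefficient whenever $K\ge5$.

## I. Introduction

In strong coordination, an encoder observes an i.i.d. source $U^n$ and sends a message to a decoder. The decoder must produce $V^n$ so that the pair is close in $L^1$ distance to a prescribed i.i.d. distribution [1], [2]. Cervia, Oechtering and Skoglund formulated this problem for a fixed blocklength $n$ and a fixed distance $\epsilon$ [3], [4]. When they compare it with lossy compression in [4, Sec. VI.A], they remark that the encoder must be stochastic. They then examine how much rate is spent on making $\epsilon$ small.

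Together, these two points suggest a question. *How stochastic does the encoder have to be? Can a single coin flip, used once for the entire block, change the trade-off between rate and $\epsilon$?*

Earlier work treats much larger amounts of randomness. Local and common randomness are measured in bits per symbol in [2], [5], and on that scale a bounded number of bits is the same as none. The refined expansions for channel simulation in [6]–[8] allow unlimited common randomness. With free local randomness, a Gaussian pair can even be synthesized exactly at a finite expected rate [9]. In compression with a realism constraint, private randomness at the encoder is asymptotically useless at rates below the source entropy [10]. For a deterministic encoder, our problem is one of covering a family of product distributions. Such coverings have logarithmic size of order $n\log n$ for continuous inputs, a fact used in deterministic identification [11]. We know of no earlier result on the rate of strong coordination with a bounded, nonzero number of random bits.

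Suppose that the encoder's coin has $K$ equally likely outcomes. For the regular targets of Definition 2, which have a continuous source and a smooth channel, and for $\epsilon\le1/(4K)$ and $n\ge\epsilon^{-7}$, we find rate conditions of the form

$$
R\ \ge\ \underbrace{\tfrac12\log n}_{\text{same for every }K}\ +\ \underbrace{\theta\,\log\tfrac1\epsilon}_{\text{cost of precision}}\ +\ O(1). \tag{1}
$$

A deterministic encoder has $\theta=1$, one fair coin flip gives exactly $\theta=2/3$, and three outcomes give exactly $\theta=6/11$. Thus one random bit saves about $\frac n3\log\frac1\epsilon$ bits of communication when $\epsilon$ is small. For large $K$ the coefficient is asymptotic to $(\ln K)/K$, so each further coin flip nearly halves it.

### A. Contributions

*Problem formulation.* We keep the point-to-point setting and the $L^1$ criterion of [4], and we bound the number of outcomes of the encoder's randomness.

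*Inner bound.* Theorem 1 gives explicit codes. We expand the target in the digits of the source and share the terms among the $K$ possible messages. Assigning each monomial to a party that knows its variables is an idea from simultaneous-message protocols [12]. For general $K$ we combine Toom's representation of integers by polynomials [13], interpolation as in coded computing [14], and the harmonic rate allocation of multilevel diversity coding [15], [16].

*Outer bound.* Theorem 2 holds for arbitrary encoders and decoders. Its main new ingredient is Lemma 6: however the $K$ possible messages are divided into groups, the errors with which the groups estimate the source have a product of mean $O(\epsilon)$. This turns the converse into a problem about entropies.

*Discussion of the result.* We compare the problem with lossy compression. We also show that decoders which pass a codeword through a memoryless test channel, as in [1]–[4], cannot achieve $\theta<1/2$.

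### B. Organization of the paper

Section II presents the model, and Section III states the main results. Sections IV and V prove the inner and the outer bound. Section VI contains the discussion, and two auxiliary proofs are in the appendices.

## II. System model and background

### A. Notation and preliminary results

We write $[K]=\{1,\dots,K\}$ and $H_K=\sum_{j=1}^K1/j$. The logarithm $\log$ is binary, $|\mathbf x|$ is the Euclidean norm, and $\mathrm i$ is the imaginary unit. The integral of a function $\psi$ against a measure $Q$ is $Q(\psi)$. Constants implied by $O(\cdot)$ depend only on $K$ and the target, never on $n$, $\epsilon$ or the code.

**Lemma 1.** *A ball of radius $rd$ in $\mathbb R^n$ meets at most $(5(r+1))^n$ cubes of a grid whose cubes have diameter $d$.*

*Proof.* These cubes have volume $(d/\sqrt n)^n$ and lie in a ball of radius $(r+1)d$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. ∎

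**Lemma 2** (Efron–Stein inequality, see [17, Thm. 3.1]). *Let $J$ contain each element of a set of size $N$ independently with probability $1/m$. If adding one element changes a set function $\Delta$ by at most $1$, then $\operatorname{Var}\Delta(J)\le N/m$.*

We also use the standard inequalities

$$
\sum_v\min\{P(v),Q(v)\}\le\sum_v\sqrt{P(v)Q(v)}\le\sqrt{1-\tfrac14\|P-Q\|_1^2}, \tag{2}
$$

in which the middle term is multiplicative over product distributions. Finally, telescoping gives, for complex numbers $z_l$,

$$
\Big|\prod_l(1+z_l)-e^{\sum_lz_l}\Big|\le e^{\sum_l|z_l|}\sum_l|z_l|^2. \tag{3}
$$

### B. Point-to-point setting

Let $\bar P_{UV}=\bar P_U\bar P_{V|U}$ be the target, and put $\bar P_{\mathbf u}=\prod_{l=1}^n\bar P_{V|U=u_l}$. The nodes share a variable $C$ that is uniform on $[K]$ and independent of $U^n\sim\bar P_U^{\otimes n}$.

**Definition 1.** A *$K$-outcome code* of rate $R=\frac1n\log|\mathcal M|$ consists of measurable maps $f_j:\mathcal U^n\to\mathcal M$ and probability distributions $Q_{j,m}$ on $\mathcal V^n$, for $j\in[K]$ and $m\in\mathcal M$. The encoder sends $M=f_C(U^n)$, and the decoder draws $V^n$ from $Q_{C,M}$. We denote by $R_K(\epsilon,n)$ the least rate of such a code with $\|P_{U^nV^n}-\bar P_{UV}^{\otimes n}\|_1\le\epsilon$.

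The distance in this definition equals $\mathbb E\operatorname{err}(U^n)$, where

$$
\operatorname{err}(\mathbf u)=\Big\|\frac1K\sum_{j=1}^KQ_{j,f_j(\mathbf u)}-\bar P_{\mathbf u}\Big\|_1. \tag{4}
$$

If $C$ is private to the encoder, it can be sent at the extra rate $(\log K)/n$. All our results therefore hold for a private coin as well.

### C. Finite alphabets

For finite alphabets, a bounded coin does not affect the first-order rate. The following is proved in Appendix A.

**Proposition 1.** *Let $\mathcal U$ and $\mathcal V$ be finite, and let the distributions $\bar P_{V|U=u}$ be distinct. For fixed $K$ and $0<\epsilon\le1/(4K)$, we have $R_K(\epsilon,n)\to H(U)$ as $n\to\infty$.*

## III. Continuous sources: definition and main results

**Definition 2** (Regular target). Let $\mathcal U$ be $\mathbb R$ or $[0,1]$. The target is *regular* if the following hold.

- **(R1)** $\mathbb E[U^4]<\infty$.
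- **(R2)** With respect to a $\sigma$-finite measure $\nu$, the distribution $\bar P_{V|U=u}$ has a positive density $p_u(v)$ that is infinitely differentiable in $u$. For all integers $s,q\ge1$,
$$\sup_u\int|\partial_u^s\ln p_u|^q\,p_u\,d\nu<\infty.$$
- **(R3)** For some event $A\subseteq\mathcal V$, the function $\vartheta(u)=\bar P_{V|U=u}(A)$ is strictly monotone, and $\vartheta(U)$ has a density with finite differential entropy.

One example is the additive Gaussian noise channel, with any source of finite fourth moment and finite differential entropy. Another is a uniform source on $[0,1]$ with a binary action $V$ of conditional mean $(1+U)/3$.

**Theorem 1** (Inner bound – Sufficient conditions). *Assume (R1) and (R2). For $0<\epsilon\le1/(4K)$ and $n\ge1/\epsilon$,*

$$
R_K(\epsilon,n)\le\tfrac12\log n+\theta_K^+\log\tfrac1\epsilon+O(1),
$$

*where $\theta_1^+=1$, $\theta_2^+=2/3$, $\theta_3^+=6/11$, and $\theta_K^+=H_K/K$ for $K\ge4$.*

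**Theorem 2** (Outer bound – Necessary conditions). *Assume (R3). For $0<\epsilon\le1/(4K)$ and $n\ge\epsilon^{-7}$,*

$$
R_K(\epsilon,n)\ge\tfrac12\log n+\theta_K^-\log\tfrac1\epsilon-O(1),
$$

*where $\theta_1^-=1$, $\theta_2^-=2/3$, $\theta_3^-=6/11$, and*

$$
\theta_K^-=\max\Big\{\frac2{K+1},\ \frac{\ln K-14}{K}\Big\}\quad\text{for }K\ge4.
$$

**Remark 1** (Closed result). For a regular target, in the range of Theorem 2, the two theorems determine $R_K(\epsilon,n)$ up to an additive constant when $K\le3$. For every $K$,

$$
\ln K-14\ \le\ K\theta_K^-\ \le\ K\theta_K^+\ \le\ \ln K+1.
$$

We do not determine the exact coefficient for an individual $K\ge4$. The first three values equal $1/H_K$, but this pattern fails by $K=7$, since $H_7/7<1/H_7$.

## IV. Inner bound

*Outline of the proof of Theorem 1.* We first bound the derivatives of $\bar P_{\mathbf u}$ uniformly in $n$. We then show that sharing the terms of a Taylor expansion among the $K$ messages yields a code. Finally, we specify the sharing for $K\le3$ and for general $K$.

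### A. Preliminaries on product distributions

Let $\partial_{\mathbf z}$ denote differentiation of $\bar P_{\mathbf c}$ with respect to $\mathbf c$ in the direction $\mathbf z$. The next lemma is proved in Appendix B.

**Lemma 3.** *Assume (R2), and let $s,q\ge1$. The signed measure $\partial_{\mathbf z_1}\cdots\partial_{\mathbf z_s}\bar P_{\mathbf c}$ has total mass zero. Its density with respect to $\bar P_{\mathbf c}$ has $L^q(\bar P_{\mathbf c})$ norm at most $A_{s,q}|\mathbf z_1|\cdots|\mathbf z_s|$, where $A_{s,q}$ does not depend on $n$ or $\mathbf c$.*

Let $B\ge2$ be an integer and $\delta=1/B$. Expanding $\sqrt n\,\mathbf u$ coordinatewise in base $B$ gives

$$
\mathbf u=\mathbf c+\sum_{g\ge1}\delta^g\mathbf x_g,\qquad
\mathbf c=\frac{\lfloor B\sqrt n\,\mathbf u\rfloor}{B\sqrt n},\qquad
\mathbf x_g=\frac{\mathbf d_g}{B\sqrt n},
$$

with digit vectors $\mathbf d_g\in\{0,\dots,B-1\}^n$. Here $\mathbf c\in\mathcal U^n$ and $|\mathbf x_g|\le1$. Write $\partial_g=\partial_{\mathbf x_g}$.

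Fix an order $k$ depending only on $K$. Let $T$ be the sum of the terms of degree $1,\dots,k-1$ in $\delta$ in the formal series

$$
\exp\Big(\sum_{g\ge1}\delta^g\partial_g\Big)\bar P_{\mathbf c}. \tag{5}
$$

Taylor's formula on the segment from $\mathbf c$ to $\mathbf u$, together with Lemma 3, gives

$$
\|\bar P_{\mathbf u}-\bar P_{\mathbf c}-T\|_1=O(\delta^k). \tag{6}
$$

The same holds if the centre $\mathbf c$ is replaced by $\mathbf c+\delta\mathbf x_1$ and the sum in (5) starts at $g=2$.

### B. Fixed-length coordination scheme

**Lemma 4.** *With either choice of centre, suppose that for every $\mathbf u$ we can write $T=T_1+\dots+T_K$ so that:*

1. *each $T_j$ is a combination, with coefficients $O(\delta)$, of $O(1)$ derivatives at the centre, of orders between $1$ and $k$, along vectors of norm $O(1)$;*
2. *the centre and $T_j$ are determined by $j$, by $\lfloor B\sqrt n\,\mathbf u\rfloor$, and by a label of $n((\gamma-1)\log B+O(1))$ bits, which may depend on $j$.*

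*Then there is a $K$-outcome code of rate at most $\frac12\log n+\gamma\log B+O(1)$ and distance at most $O(\delta^k)+1/(2n)$.*

*Proof.* By (R1) and Chebyshev's inequality, there is a constant $A_0$ with $\mathbb P\{|U^n|>A_0\sqrt n\}\le1/(4n)$. On this event the encoder sends a fixed message, which adds at most $1/(2n)$ to the distance.

Otherwise, on outcome $j$, it sends $\lfloor B\sqrt n\,\mathbf u\rfloor$ and the $j$-th label. By Lemma 1, the first part takes at most $(5(A_0B\sqrt n+1))^n$ values. This gives the rate.

Denote the centre by $\mathbf c$. The decoder forms the signed measure $\bar P_{\mathbf c}+KT_j$, which has total mass one. Its density with respect to $\bar P_{\mathbf c}$ is $1+Z$, where $\|Z\|_{L^k}=O(\delta)$ by Lemma 3. Its negative part therefore has mass

$$
\bar P_{\mathbf c}\big((-1-Z)^+\big)\le\bar P_{\mathbf c}(|Z|^k)=O(\delta^k).
$$

The decoder samples from the normalized positive part, whose distance from $\bar P_{\mathbf c}+KT_j$ is twice this mass. Averaging over $j$ and using (6) gives $\operatorname{err}(\mathbf u)=O(\delta^k)$. ∎

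Taking $B$ to be a sufficiently large integer of order $\epsilon^{-1/k}$ gives distance at most $\epsilon$, with the coefficient $\gamma/k$ in (1).

### C. One, two and three outcomes

For $K=1$, take $k=\gamma=1$ and $T=0$.

For $K=2$, take $k=3$ and

$$
T_1=\big(\delta\partial_1+\tfrac12\delta^2\partial_1^2\big)\bar P_{\mathbf c},\qquad T_2=\delta^2\partial_2\bar P_{\mathbf c}.
$$

The coin decides whether the encoder sends $\mathbf d_1$ or $\mathbf d_2$. Hence $\gamma=2$, and the coefficient is $2/3$.

For $K=3$, take $k=11$ and the centre $\mathbf c+\delta\mathbf x_1$. We use the following labels, so that $\gamma=6$.

| Outcome | Label |
|---|---|
| 1 | $\mathbf d_1,\ \mathbf d_2,\ \mathbf d_3,\ \mathbf d_4,\ \mathbf d_5$ |
| 2 | $\mathbf d_1,\ \mathbf d_2,\ \mathbf d_6,\ \mathbf d_7,\ \mathbf d_8$ |
| 3 | $\mathbf d_1,\ \mathbf d_3+\mathbf d_6,\ \mathbf d_4+\mathbf d_7,\ \mathbf d_9,\ \mathbf d_{10}$ |

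The monomials of $T$ are products of $\partial_2,\dots,\partial_{10}$ whose indices sum to at most $10$. Outcome 1 takes those involving only $\partial_2,\dots,\partial_5$. Outcome 2 takes those made of one of $\partial_6,\partial_7,\partial_8$ and a power of $\partial_2$, possibly the zeroth. Outcome 3 takes $\partial_9$ and $\partial_{10}$. What remains is

$$
\delta^9\partial_3\partial_6+\delta^{10}(\partial_3\partial_7+\partial_4\partial_6).
$$

With $\mathcal B(\mathbf y,\mathbf z)=\frac12\delta^9\partial_{\mathbf y}^2+\delta^{10}\partial_{\mathbf y}\partial_{\mathbf z}$, this operator equals

$$
\mathcal B(\mathbf x_3+\mathbf x_6,\mathbf x_4+\mathbf x_7)-\mathcal B(\mathbf x_3,\mathbf x_4)-\mathcal B(\mathbf x_6,\mathbf x_7).
$$

These three terms go to outcomes 3, 1 and 2, respectively. The coefficient is $6/11$. Sums of different layers play a similar role in asymmetric multilevel diversity coding [18].

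### D. Any number of outcomes

Take $k=K$, the centre $\mathbf c$, and $B=b^L$, where $L=K!$ and $b\ge2$ is an integer. This restriction changes the required $B$ by at most a constant factor. For $1\le g\le K-1$, expand $\mathbf d_g$ in base $b$ and group its digits in blocks of $g+1$:

$$
\mathbf d_g=\sum_{q=0}^{L/(g+1)-1}\ \sum_{s=0}^{g}b^{\,q(g+1)+g-s}\,\mathbf d_{g,q,s},\qquad \mathbf d_{g,q,s}\in\{0,\dots,b-1\}^n.
$$

Define the vector polynomials

$$
\mathbf y_{g,q}(t)=\sum_{s=0}^gt^s\,\mathbf d_{g,q,s},\qquad
\mathbf x_g(t)=\frac1{B\sqrt n}\sum_qb^{\,q(g+1)+g}\,\mathbf y_{g,q}(t).
$$

Then $\mathbf x_g(t)$ has degree at most $g$, and $\mathbf x_g(1/b)=\mathbf x_g$.

The $j$-th label lists all the vectors $\mathbf y_{g,q}(j)$. Their entries are integers in $[0,K^Kb)$. Hence $|\mathbf x_g(j)|\le2K^K$, and the length of the label is

$$
n\sum_{g=1}^{K-1}\frac L{g+1}\log(K^Kb)=n\big((H_K-1)\log B+O(1)\big).
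$$

Let $T(t)$ be obtained from $T$ by replacing every $\mathbf x_g$ with $\mathbf x_g(t)$. The degree of a monomial in $t$ is at most its degree in $\delta$, so $T(t)$ has degree at most $K-1$. Lagrange interpolation gives

$$
T=T(1/b)=\sum_{j=1}^K\lambda_jT(j),\qquad \lambda_j=\prod_{j'\ne j}\frac{1/b-j'}{j-j'}=O(1).
$$

Lemma 4 applies with $T_j=\lambda_jT(j)$ and $\gamma=H_K$. This proves Theorem 1. ∎

## V. Outer bound

Fix a $K$-outcome code of rate $R$ and distance at most $\epsilon\le1/(4K)$, with $n\ge\epsilon^{-7}$. Although only one message is sent, we regard $f_1(U^n),\dots,f_K(U^n)$ as $K$ simultaneous descriptions of the source. We show that groups of these descriptions must estimate the source accurately, and we then bound the rate that this requires.

### A. Reduction to binary actions

Replacing each $V_l$ by $\mathbb 1\{V_l\in A\}$ does not increase the distance. Since $\vartheta$ is injective, we may also replace $U_l$ by $\vartheta(U_l)$. We can thus assume that $U_l\in[0,1]$ and that $\bar P_{\mathbf u}$ is the product Bernoulli distribution with mean $\mathbf u$. By (R3), the source has a density $\bar p$ with $\mathbb E\log^+\bar p(U)<\infty$. By (2),

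$$
\sum_{\mathbf v}\min\{\bar P_{\mathbf u}(\mathbf v),\bar P_{\mathbf u'}(\mathbf v)\}\le e^{-|\mathbf u-\mathbf u'|^2/2}. \tag{7}
$$

Let $G$ be the set of $\mathbf u$ such that

$$
\operatorname{err}(\mathbf u)\le2\epsilon\quad\text{and}\quad\sum_l\log^+\bar p(u_l)\le4n\big(1+\mathbb E\log^+\bar p(U)\big).
$$

By Markov's inequality, $G$ has probability at least $1/4$. On $G$, the density of $U^n$ is at most $2^{O(n)}$.

Call a nonempty set $G\cap f_j^{-1}(m)$ a *cell*. For $\mathbf u$ in this cell, (4) implies

$$
\|(Q_{j,m}-K\bar P_{\mathbf u})^+\|_1\le\tfrac K2\operatorname{err}(\mathbf u)\le K\epsilon\le\tfrac14. \tag{8}
$$

For two points of the same cell, the left side of (7) is therefore at least $1/(2K)$. So every cell has diameter at most $D:=2K$.

Choose a point $\mathbf r_{j,m}$ in each cell, and put $\tilde Q_{j,m}=\min\{Q_{j,m},K\bar P_{\mathbf r_{j,m}}\}$. By (8),

$$
\Big\|\frac1K\sum_j\tilde Q_{j,f_j(\mathbf u)}-\bar P_{\mathbf u}\Big\|_1\le(K+2)\epsilon\qquad\text{for }\mathbf u\in G. \tag{9}
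$$

In the rest of this section, $\mathbf U$ has the law of $U^n$ conditioned on $G$, and $f_J=(f_j)_{j\in J}$.

### B. Estimating the source from a group of messages

A little extra information makes the estimation error small in every coordinate and in every predictable direction. We use an energy-increment argument, as in the weak regularity lemma [19].

**Lemma 5.** *For every nonempty $J\subseteq[K]$, there is a function $\phi_J$ on $G$ with $2^{O(n)}$ values such that, with*

$$
g_J=(f_J,\phi_J),\qquad \mathbf c_J=\mathbb E[\mathbf U\mid g_J],\qquad \xi_J=\mathbf U-\mathbf c_J,
$$

*we have $|\xi_J|\le D$ and*

$$
\mathbb E\|\xi_J\|_\infty\le\epsilon^3,\qquad
\mathbb E\Big[\max_{|\mathbf w|\le1}\mathbb E\big[\,|\langle\xi_J,\mathbf w\rangle|\ \big|\ g_J\big]\Big]\le\epsilon^3. \tag{10}
$$

*Proof.* Every atom of $g_J$ lies in a cell, so $|\xi_J|\le D$ whatever $\phi_J$ is. Start with $\phi_J$ constant.

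If (10) fails, there is a function $\mathbf w(\mathbf U)$ with $|\mathbf w|\le1$ and $\mathbb E\langle\xi_J,\mathbf w\rangle>\epsilon^3$ that takes at most $2n$ values on each atom. For the first inequality, take the signed coordinate vector attaining $\|\xi_J\|_\infty$. For the second, take the maximizer on the atom, with the sign that makes the inner product nonnegative.

Append the index of this value to $\phi_J$, and let $\mathbf c_J'$ be the new conditional mean. Then $\mathbb E\langle\mathbf c_J'-\mathbf c_J,\mathbf w\rangle>\epsilon^3$, so $\mathbb E|\xi_J|^2$ decreases by $\mathbb E|\mathbf c_J'-\mathbf c_J|^2>\epsilon^6$. The process stops within $D^2\epsilon^{-6}$ steps. It uses at most $D^2n^{6/7}\log(2n)=O(n)$ bits. ∎

### C. A product inequality

**Lemma 6.** *For every partition of $[K]$ into nonempty sets $J_1,\dots,J_t$,*

$$
\mathbb E\prod_{s=1}^t|\xi_{J_s}|=O(\epsilon).
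$$

*Proof.* Write $\xi_s=\xi_{J_s}$ and $\mathbf c_s=\mathbf c_{J_s}$. Let $\mathcal E$ be the event that $|\xi_s|\ge\epsilon$ for all $s$. Outside $\mathcal E$, the product is at most $D^K\epsilon$.

We construct a bounded test function $\psi_{\mathbf U}$. Its mean under the target will be comparable to the product, while its integral against each $\tilde Q_{j,f_j(\mathbf U)}$ will be small.

*The test function.* On $\mathcal E$, let $\mathbf e_s=\xi_s/(D|\xi_s|)$. For $\sigma\in\{\pm1\}^t$, let $\omega_\sigma=\sum_s\sigma_s\mathbf e_s$, so that $|\omega_\sigma|\le1/2$. Extending the inner product bilinearly to $\mu\in\mathbb C^n$, write

$$
\Psi_{\mathbf U}(\mu)=\prod_{s=1}^t\sin\langle\mathbf e_s,\mu-\mathbf c_s\rangle=\sum_\sigma\beta_\sigma\,e^{\mathrm i\langle\omega_\sigma,\mu-\mathbf U\rangle},
$$

where $|\beta_\sigma|=2^{-t}$ and $\beta_{-\sigma}=\overline{\beta_\sigma}$. For $\mathbf v\in\{0,1\}^n$, define

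$$
\psi_{\mathbf U}(\mathbf v)=\sum_\sigma\beta_\sigma\prod_{l=1}^n\big(1+\mathrm i\,\omega_{\sigma,l}(v_l-U_l)\big).
$$

Outside $\mathcal E$, set $\psi_{\mathbf U}=0$ and $\omega_\sigma=0$. The function $\psi_{\mathbf U}$ is real, and $|\psi_{\mathbf U}|\le e^{1/8}<2$. On $\mathcal E$,

$$
\bar P_{\mathbf U}(\psi_{\mathbf U})=\sum_\sigma\beta_\sigma=\prod_s\sin\frac{|\xi_s|}D\ge\prod_s\frac{|\xi_s|}{2D}.
$$

By (9), it is therefore enough to prove, for each $j$, that

$$
\mathbb E\big|\tilde Q_{j,f_j(\mathbf U)}(\psi_{\mathbf U})\big|=O(\epsilon). \tag{11}
$$

*Reduction to a correlation.* Fix $j$, and number the groups so that $j\in J_1$. Both $\tilde Q=\tilde Q_{j,f_j(\mathbf U)}$ and $\mathbf r=\mathbf r_{j,f_j(\mathbf U)}$ are functions of $g=g_{J_1}$. Let $\mathbf U'$ be a conditionally independent copy of $\mathbf U$ given $g$, and mark the objects built from it with a prime. Put

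$$
\bar\psi=\mathbb E\big[\operatorname{sgn}(\tilde Q(\psi_{\mathbf U}))\,\psi_{\mathbf U}\ \big|\ g\big].
$$

Since $\tilde Q\le K\bar P_{\mathbf r}$, we have

$$
\mathbb E\big[|\tilde Q(\psi_{\mathbf U})|\ \big|\ g\big]=\tilde Q(\bar\psi)\le K\,\bar P_{\mathbf r}(\bar\psi^2)^{1/2}.
$$

Expanding the square and using Jensen's inequality gives

$$
\mathbb E|\tilde Q(\psi_{\mathbf U})|\le K\big(\mathbb E\,|\bar P_{\mathbf r}(\psi_{\mathbf U}\psi_{\mathbf U'})|\big)^{1/2}. \tag{12}
$$

*Bound on the correlation.* Suppose that $\mathbf U$ and $\mathbf U'$ both lie in $\mathcal E$, since otherwise the correlation is zero. Let $\tau=\sum_s(\|\mathbf e_s\|_\infty+\|\mathbf e_s'\|_\infty)\le1$, and let $\Gamma$ be the diagonal matrix with entries $r_l(1-r_l)$.

With $\omega=\omega_\sigma$ and $\omega'=\omega'_{\sigma'}$, the coefficient of $\beta_\sigma\beta'_{\sigma'}$ in $\bar P_{\mathbf r}(\psi_{\mathbf U}\psi_{\mathbf U'})$ is $\prod_l(1+z_l)$, where

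$$
z_l=\mathrm i\,\omega_l(r_l-U_l)+\mathrm i\,\omega_l'(r_l-U_l')-\omega_l\omega_l'\big[r_l(1-r_l)+(r_l-U_l)(r_l-U_l')\big].
$$

Both $\mathbf U$ and $\mathbf U'$ are within distance $D$ of $\mathbf r$. Hence $\sum_l|z_l|=O(1)$ and $\max_l|z_l|=O(\tau)$, and the terms $\omega_l\omega_l'(r_l-U_l)(r_l-U_l')$ sum to $O(\tau^2)$. By (3),

$$
\prod_l(1+z_l)=e^{\mathrm i\langle\omega',\,\mathbf r-\mathbf U'\rangle}\,e^{\mathrm i\langle\omega,\ \mathbf r+\mathrm i\Gamma\omega'-\mathbf U\rangle}+O(\tau).
$$

Summing over $\sigma$ first, we obtain

$$
|\bar P_{\mathbf r}(\psi_{\mathbf U}\psi_{\mathbf U'})|\le2^{-t}\sum_{\sigma'}\big|\Psi_{\mathbf U}(\mathbf r+\mathrm i\Gamma\omega'_{\sigma'})\big|+O(\tau).
$$

The arguments of the sines lie in the strip $|\operatorname{Im}z|\le1$, where $|\sin z|\le2\min\{1,|z|\}$. Use the bound $2|z|$ for the first sine and the bound $2$ for the others. Since all $|\xi_s|$ and $|\xi_s'|$ are at least $\epsilon$,

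$$
|\bar P_{\mathbf r}(\psi_{\mathbf U}\psi_{\mathbf U'})|\le\frac{O(1)}\epsilon\Big[|\langle\xi_1,\mathbf r-\mathbf c_1\rangle|+\sum_{\sigma'}|\langle\xi_1,\Gamma\omega'_{\sigma'}\rangle|+\sum_s\big(\|\xi_s\|_\infty+\|\xi_s'\|_\infty\big)\Big].
$$

The vectors $\mathbf r-\mathbf c_1$ and $\Gamma\omega'_{\sigma'}$ have norm at most $D$, and they are independent of $\xi_1$ given $g$. By (10), the bracket has mean $O(\epsilon^3)$. Substituting in (12) proves (11). ∎

### D. Reduction to a layered code

**Definition 3.** Let $X_1,\dots,X_\Lambda$ be independent and uniform on $\{0,1\}^n$, and write $X^\ell=(X_1,\dots,X_\ell)$. A *layered code of rate $\rho$* is a family of functions $F_1,\dots,F_K$ of $X^\Lambda$ with $H(F_j)\le n\rho$.

The *depth* $a(J)$ is the largest $\ell\le\Lambda$ such that $F_J=(F_j)_{j\in J}$ determines $X^\ell$. For $S\subseteq[K]$, let $\alpha(S)$ be the minimum of $\sum_sa(J_s)$ over all partitions $(J_s)$ of $S$.

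Both $a$ and $\alpha$ are monotone and vanish on the empty set. Moreover,

$$
\alpha(S)\le a(S)\le H(F_S)/n\le|S|\rho. \tag{13}
$$

**Lemma 7.** *There is a layered code with $\rho\le R-\frac12\log n+O(1)$ and $\alpha([K])\ge\log\frac1\epsilon-O(1)$.*

*Proof.* Let $\Lambda=\lceil\log(1/\epsilon)\rceil$. Let $\ell_J$ be the largest integer in $[0,\Lambda]$ with $|\xi_J|\le D2^{-\ell_J}$. If $\ell_J<\Lambda$, then $|\xi_J|>2^{-\ell_J}$. By Lemma 6, Markov's inequality and a union bound, with probability at least $1/2$ every partition of $[K]$ satisfies

$$
\sum_s\ell_{J_s}\ge\log\tfrac1\epsilon-O(1). \tag{14}
$$

The family $(\ell_J)$ takes at most $(\Lambda+1)^{2^K}$ values, and the source density is at most $2^{O(n)}$ on $G$. So there is a set $\mathcal A\subseteq G$ of volume at least $2^{-O(n)}$ on which $(\ell_J)$ is constant and (14) holds.

Divide $\mathbb R^n$ into cubes of side $n^{-1/2}$. For a cube $y$, let $\pi(y)$ be the fraction of its volume occupied by $\mathcal A$, and let $M(y)$ be the number of cells that meet it. Lemma 1 gives $\sum_yM(y)\le2^{nR+O(n)}$, while $\sum_y\pi(y)\ge n^{n/2}2^{-O(n)}$. We can therefore fix a cube with $\pi(y)>0$ and

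$$
M(y)/\pi(y)\le n^{-n/2}\,2^{nR+O(n)}. \tag{15}
$$

Rescale $y$ to $[0,1)^n$, and label each point by its first $\Lambda$ binary digit vectors. The labels of the points of $\mathcal A\cap y$ form a set $\mathcal D\subseteq\{0,1\}^{n\Lambda}$ of density at least $\pi(y)$. For each label in $\mathcal D$, choose a representative in $\mathcal A\cap y$.

Some $\lceil n\Lambda/\pi(y)\rceil$ translates of $\mathcal D$, under addition modulo 2, cover $\{0,1\}^{n\Lambda}$. Indeed, that many random translates leave at most $2^{n\Lambda}e^{-n\Lambda}<1$ strings uncovered on average. Given $X^\Lambda$, let $i$ be the index of the first translate that contains it. Undo the translation, and let $\mathbf u$ be the representative of the resulting label.

Given $g_J(\mathbf u)$, the point $\mathbf u$ lies in a known ball of radius $D2^{-\ell_J}$. Its first $\ell_J$ digit vectors specify a subcube of $y$ of diameter $2^{-\ell_J}$. By Lemma 1, an index $\iota_J(\mathbf u)$ with $2^{O(n)}$ values identifies this subcube. Set

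$$
F_j=\Big(i,\ f_j(\mathbf u),\ \big(\phi_J(\mathbf u),\iota_J(\mathbf u)\big)_{\emptyset\ne J\subseteq[K]}\Big).
$$

Then $F_J$ determines $X^{\ell_J}$, so $a(J)\ge\ell_J$, and (14) gives the bound on $\alpha([K])$. Since $f_j(\mathbf u)$ takes at most $M(y)$ values, (15) gives the bound on $\rho$. ∎

To prove Theorem 2, it remains to show that every layered code satisfies $\rho\ge\theta_K^-\,\alpha([K])$.

### E. First bound – small $K$

Write $h(J)=H(F_J)/n$, $\alpha=\alpha([K])$ and $a_j=a(\{j\})$. Number the descriptions so that $a_1\le\dots\le a_K$. Two groups share the layers that both determine, so

$$
h(J)+h(J')\ge h(J\cup J')+\min\{a(J),a(J')\}. \tag{16}
$$

This is a basic step in converses for multilevel diversity coding [15], [18].

Add the descriptions one at a time, from $K$ down to $1$. By (16) and (13),

$$
K\rho\ge h([K])+\sum_{j<K}a_j\ge\alpha+(\alpha-a_K)\ge2\alpha-\rho.
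$$

Thus $\rho\ge2\alpha/(K+1)$ for all $K$. This settles $K=1$ and $K=2$.

For $K=3$, we have $a(\{1,3\})\ge\alpha-a_2$ and $a(\{2,3\})\ge\alpha-a_1\ge\alpha-a_2$. By (16) and (13),

$$
\begin{aligned}
\rho&\ge a_3,\\
2\rho&\ge h(\{2,3\})+a_2\ge\alpha-a_1+a_2,\\
4\rho&\ge h(\{1,3\})+a_1+h(\{2,3\})+a_2\\
&\ge h([3])+(\alpha-a_2)+a_1+a_2\ge2\alpha+a_1.
\end{aligned}
$$

Adding the first bound, the second, and twice the third gives

$$
11\rho\ge5\alpha+a_1+a_2+a_3\ge6\alpha.
$$

### F. Second bound – large $K$

**Lemma 8.** *Let $S\subseteq[K]$ have size $N$, with $\alpha(S)>0$. Suppose that $\alpha(Y)\le\kappa(|Y|+\sqrt N)$ for all $Y\subseteq S$. Then*

$$
\frac{N\rho}{\alpha(S)}\ge\ln\frac{\alpha(S)^2}{\kappa^2N}-8.
$$

*Proof.* In this proof, $\alpha=\alpha(S)$. For an integer $m\ge1$, let the random set $J_m$ contain each element of $S$ independently with probability $1/m$. For real $s>0$, put $p_m(s)=\mathbb P\{a(J_m)<s\}$.

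*Random groups have large depth.* Let $\Delta(J)$ be the least number of elements whose removal from $J$ leaves a set of depth less than $s$. Adding an element changes $\Delta$ by $0$ or $1$, and $\Delta(J_m)=0$ with probability $p=p_m(s)$. By Lemma 2,

$$
p\,(\mathbb E\Delta(J_m))^2\le\operatorname{Var}\Delta(J_m)\le N/m.
$$

Suppose that $p>0$. Colour the elements of $S$ independently and uniformly with $m$ colours, and make these removals in each colour class. For some colouring, the set $Y$ of removed elements has size at most $\sqrt{mN/p}$. Thus

$$
\alpha\le ms+\alpha(Y)\le ms+2\kappa\sqrt{mN/p}.
$$

With $x_0=4\kappa^2N/\alpha^2$, it follows that

$$
p_m(\alpha x)\le\frac{x_0\,m}{(1-mx)^2}\qquad\text{whenever }0<mx<1. \tag{17}
$$

*Depth costs rate.* By the chain rule,

$$
\Phi_m(\ell):=\frac mn\,\mathbb E\,H(F_{J_m}\mid X^\ell)=\frac1n\sum_{j\in S}\mathbb E\,H\big(F_j\mid F_{J_m\cap[j-1]},X^\ell\big),
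$$

where the expectations are over $J_m$. Hence $0\le\Phi_m(\ell)\le N\rho$, and $\Phi_m(\ell)$ is nondecreasing in $m$. This is a version of Han's inequality [20]. Also,

$$
\Phi_m(\ell-1)-\Phi_m(\ell)=\frac mn\,\mathbb E\,I(F_{J_m};X_\ell\mid X^{\ell-1})\ge m\,(1-p_m(\ell)).
$$

Interpolate $\Phi_m$ linearly. Since depths are integers, $-\Phi_m'(s)\ge m(1-p_m(s))$ at all nonintegers $s\in(0,\Lambda)$.

Now let $m(x)$ be a nonincreasing function on $[x_1,1]$, with $x_1>0$, whose values are nonnegative integers. Integrate the last inequality on each interval where $m(x)$ is constant, and use monotonicity in $m$ at the jumps. This gives

$$
\frac{N\rho}\alpha\ge\int_{x_1}^1m(x)\big(1-p_{m(x)}(\alpha x)\big)\,dx, \tag{18}
$$

where the integrand is zero if $m(x)=0$.

*Choice of $m(x)$.* If $8x_0\ge1$, the right side in the lemma is negative and there is nothing to prove. Otherwise, take

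$$
x_1=8x_0,\qquad \eta(x)=(x_0/x)^{1/3},\qquad m(x)=\Big\lfloor\frac{1-\eta(x)}x\Big\rfloor.
$$

On $[x_1,1]$ we have $\eta\le1/2$. The derivative of $(1-\eta)/x$ is $-(1-\frac43\eta)/x^2$, so $m$ is nonincreasing. By (17), $p_{m(x)}(\alpha x)\le\eta(x)$ whenever $m(x)\ge1$. The integrand in (18) is thus at least $(1-2\eta)/x-1$. Since $\int_{x_1}^1\eta(x)\,dx/x\le3/2$,

$$
\frac{N\rho}\alpha\ge\ln\frac1{8x_0}-4\ge\ln\frac{\alpha^2}{\kappa^2N}-8.\qquad\blacksquare
$$

We apply Lemma 8 twice. First, by (13), it holds with $\kappa=\rho$ for every $S$ with $\alpha(S)>0$. With $y=|S|\rho/\alpha(S)\ge1$, it gives $\ln|S|\le y+2\ln y+8\le9y$. Therefore

$$
\alpha(S)\le\frac{9|S|\rho}{\ln|S|}\qquad\text{whenever }|S|\ge2. \tag{19}
$$

Next, let $K\ge4$. Every nonempty $Y\subseteq[K]$ lies in a set of size $\max\{|Y|,\lceil\sqrt K\rceil\}$. By (19) and the monotonicity of $\alpha$, the hypothesis of Lemma 8 holds for $S=[K]$ with $\kappa=18\rho/\ln K$. We may assume that $\alpha([K])>0$. With $y=K\rho/\alpha([K])$, we obtain

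$$
y\ge\ln K+2\ln\frac{\ln K}{18y}-8.
$$

Either $y>\ln K$, or this inequality gives $y\ge\ln K-2\ln18-8\ge\ln K-14$. Together with Section V.E and Lemma 7, this proves Theorem 2. ∎

## VI. Discussion on the result

### A. Comparison with fixed-length lossy compression

For $K=1$, Definition 1 is a lossy compression problem. The reproductions are probability distributions, and the distortion is $\|Q-\bar P_{\mathbf u}\|_1$.

In lossy compression a coin is useless, because the distortion is averaged over its outcomes and the best outcome can be fixed in advance. In (4), the average is taken inside the norm, so errors on different outcomes can cancel. In the code for $K=2$, each outcome taken alone is only guaranteed an error $O(\delta)$, while their average has error $O(\delta^3)$.

Lemma 6 limits this cancellation. With $K=2$, for example, the two estimation errors may be of order $\epsilon^{1/3}$ and $\epsilon^{2/3}$, as in our code, but their product must have mean $O(\epsilon)$.

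### B. Trade-off between $\epsilon$ and rate for memoryless decoders

The decoders of [1]–[4] recover a codeword and pass it through a memoryless test channel, so every $Q_{j,m}$ is a product distribution. With a bounded coin, this restriction has a cost.

**Theorem 3.** *Assume (R3), $0<\epsilon\le1/(4K)$ and $n\ge\epsilon^{-7}$. If a $K$-outcome code has distance at most $\epsilon$ and all its $Q_{j,m}$ are product distributions, then*

$$
R\ge\tfrac12\log n+\tfrac12\log\tfrac1\epsilon-O(1).
$$

*Proof.* After the reduction of Section V.A, we have $Q_{j,m}=\bar P_{\mu_{j,m}}$ for some $\mu_{j,m}\in[0,1]^n$. Fix $\mathbf u\in G$, and put $\mathbf z_j=\mu_{j,f_j(\mathbf u)}-\mathbf u$. By (7) and (8), $|\mathbf z_j|\le D$.

Let $\mathbf z$ be obtained from $\mathbf z_1$ by setting to zero the entries of modulus greater than $\epsilon^2$. There are at most $D^2\epsilon^{-4}$ such entries. We claim that $|\mathbf z|=O(\sqrt\epsilon)$.

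We may assume that $|\mathbf z|\ge\epsilon$. Then $\omega=\mathbf z/(D|\mathbf z|)$ satisfies $\|\omega\|_\infty\le\epsilon$. The function

$$
\operatorname{Re}\prod_l\big(1+\mathrm i\,\omega_l(v_l-u_l)\big)
$$

is bounded by $2$ and has mean $1$ under $\bar P_{\mathbf u}$. By (3), its mean under $Q_{j,f_j(\mathbf u)}$ is $\cos\langle\omega,\mathbf z_j\rangle+O(\epsilon^2)$. Since $\operatorname{err}(\mathbf u)\le2\epsilon$,

$$
\sum_j\big(1-\cos\langle\omega,\mathbf z_j\rangle\big)=O(\epsilon).
$$

Every term is nonnegative, and $\langle\omega,\mathbf z_1\rangle=|\mathbf z|/D\le1$. This proves the claim.

Rounding the large entries of $\mathbf z_1$ to multiples of $1/n$ moves it by at most $n^{-1/2}\le\sqrt\epsilon$. So each cell of $f_1$ is covered by at most $(3n^2)^{D^2\epsilon^{-4}}=2^{O(n)}$ balls of radius $O(\sqrt\epsilon)$. Its volume is thus at most $2^{O(n)}(\epsilon/n)^{n/2}$. These cells cover $G$, whose volume is at least $2^{-O(n)}$, and the bound follows. ∎

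Since $H_K/K<1/2$ for $K\ge5$, no choice of memoryless test channel attains the coefficient of Theorem 1 for a regular target and such $K$. The ratio between the two coefficients tends to infinity with $K$.

## Appendix A: Proof of Proposition 1

Almost lossless compression of $U^n$, followed by sampling from $\bar P_{U^n}$, gives $\limsup_nR_K(\epsilon,n)\le H(U)$.

Conversely, the set $\{\operatorname{err}\le2\epsilon\}$ has probability at least $1/2$, so it contains at least $2^{nH(U)-o(n)}$ sequences. Let $\mathbf u$ and $\mathbf u'$ be two of them with $f_1(\mathbf u)=f_1(\mathbf u')$. Inequality (8) holds for any target, and it gives $\sum_{\mathbf v}\min\{\bar P_{\mathbf u},\bar P_{\mathbf u'}\}\ge1/(2K)$.

The rows of the channel are distinct. By (2), this sum therefore decays exponentially in the Hamming distance between $\mathbf u$ and $\mathbf u'$, so that distance is $O(1)$. Each value of $f_1$ thus serves at most $n^{O(1)}$ sequences of the set, and $R\ge H(U)-o(1)$. ∎

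## Appendix B: Proof of Lemma 3

By (R2) and Hölder's inequality, $\sup_u\int|\partial_u^sp_u|\,d\nu<\infty$ for every $s$. Taylor's formula then shows that $u\mapsto p_u$ is smooth as a map into $L^1(\nu)$. Hence $\int\partial_u^sp_u\,d\nu=0$ for $s\ge1$. This proves the statement on total mass, and it shows that the scores $\partial_u\ln p_u$ are centred.

By Faà di Bruno's formula, the density in the lemma is $\sum_{\mathcal P}\prod_{I\in\mathcal P}S_I$, where $\mathcal P$ ranges over the partitions of $[s]$ and

$$
S_I=\sum_{l=1}^n\Big(\prod_{i\in I}z_{i,l}\Big)\,\partial_u^{|I|}\ln p_u(v_l)\Big|_{u=c_l}.
$$

If $|I|\ge2$, then $\sum_l\prod_{i\in I}|z_{i,l}|\le\prod_{i\in I}|\mathbf z_i|$. The triangle inequality and (R2) bound each $L^q$ norm of $S_I$ by a constant times $\prod_{i\in I}|\mathbf z_i|$.

If $|I|=1$, the summands $Y_l$ of $S_I$ are independent and centred. The same bound follows from the Marcinkiewicz–Zygmund inequality in the form $\|\sum_lY_l\|_q\le B_q(\sum_l\|Y_l\|_q^2)^{1/2}$, valid for $q\ge2$ with $B_q$ depending only on $q$ [21, Sec. 10.3]. Hölder's inequality applied to each product completes the proof. ∎
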